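# Comparing the influence of players in simple games by radix sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aziz showed that, for a simple game on $n$ players given by its set $W^m$ of minimal winning coalitions, one can decide linearity and find the strict desirability ordering of a linear game in time $O(n|W^m|+n^2\log n)$. His proof calls Makino's tree-based test for regular Boolean functions. We give a short, self-contained proof whose only algorithmic tool is radix sort, and obtain time $O(n|W^m|)$ on a unit-cost RAM with words of logarithmic length. We also include short proofs of his two main hardness results: computing Banzhaf values from $W^m$ is #P-complete under Turing reductions, and deciding linearity of a multiple weighted voting game is NP-hard under Turing reductions.

## 1 Introduction

### 1.1 Overview

A simple game specifies which coalitions of voters can pass a proposal. The influence of the voters can be compared through the desirability relation or measured by a power index. Aziz [1] studied how the cost of these tasks depends on the representation of the game. We prove his three headline results.

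1. Given $(N,W^m)$, one can decide whether the game is linear and, if it is, find its strict desirability ordering in time $O(n|W^m|)$ on a RAM (Theorem 3.5). The bound in [1] has an additional term $n^2\log n$.
2. Deciding linearity is NP-hard for multiple weighted voting games, and takes polynomial time for games given by weights, by winning coalitions or by minimal winning coalitions (Proposition 3.1 and Corollary 3.6).
3. Given $(N,W^m)$, computing Banzhaf values is #P-complete, although zero and full voting power are easy to recognize (Proposition 4.1).

The main simplification concerns the first result, whose difficult step is delegated in [1] to Makino [8]. We replace that step by one observation. Exchanging two adjacent players changes only two letters in the incidence word of a coalition. Once all prefixes and suffixes have been ranked, the new word is therefore described by four small integers, and all the words to be tested can be located by sorting.

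The second result is proved by the reduction of [1] with smaller weights. For the third, we combine known ideas into one reduction from #SAT, so that the hardness of counting vertex covers is not assumed.

### 1.2 Outline

Section 2 fixes the notation. Section 3 treats linearity and the desirability ordering, and Section 4 treats Banzhaf values. Earlier work is discussed beside the statements it concerns. Section 5 summarizes what each proof uses.

## 2 Background

### 2.1 Definitions

**Definitions 2.1.** A *simple game* $v$ on $N=\{1,\dots,n\}$ declares each coalition $S\subseteq N$ *winning* or *losing*, so that $\emptyset$ loses, $N$ wins, and supersets of winning coalitions win. We write $W$ for the set of winning coalitions and $W^m$ for the set of inclusion-minimal ones (MWCs), and put $m=|W^m|$.

In the *weighted voting game* (WVG) $[q;w_1,\dots,w_n]$, a coalition wins when its total weight is at least $q$. A *multiple weighted voting game* (MWVG) is a conjunction of WVGs: a coalition wins when it wins in each of them.

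**Definitions 2.2.** Player $i$ is *critical* in $S$ if $S$ wins and $S\setminus\{i\}$ loses. The *Banzhaf value* $\eta_i$ counts the coalitions in which $i$ is critical. The *Banzhaf index* is $\eta_i/\sum_j\eta_j$.

As in [1], hardness refers to polynomial-time Turing reductions. We assume two standard facts:

- PARTITION, which asks whether given positive integers can be split into two parts of equal sum, is NP-complete [5].
- #SAT, which asks for the number of satisfying assignments of a CNF formula, is #P-complete [12].

### 2.2 Desirability relation and linear games

**Definitions 2.3.** We write $i\succeq j$ if every winning coalition that contains $j$ but not $i$ still wins when $j$ is replaced by $i$. We write $i\sim j$ if $i\succeq j$ and $j\succeq i$, and $i\succ j$ if only $i\succeq j$ holds. The game is *linear* if every two players are comparable under $\succeq$. It is *regular* if $1\succeq2\succeq\dots\succeq n$. A *strict desirability ordering* lists the players with the correct symbol, $\sim$ or $\succ$, between each two consecutive ones.

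The relation $\succeq$ is transitive. Indeed, let $i\succeq j\succeq k$ be distinct, and let a winning coalition contain $k$ but not $i$. If it omits $j$, replace $k$ by $j$ and then $j$ by $i$. If it contains $j$, make these replacements in the opposite order. In particular, regular games are linear.

### 2.3 Words and ranks

We identify a coalition $X$ with its incidence word $x_1\dots x_n\in\{0,1\}^n$. Words and tuples are compared lexicographically. The *rank* of a word in a list is the number of distinct smaller words in the list. Running times refer to a RAM with unit-cost operations on integers of $O(\log(n+m))$ bits.

**Lemma 2.4** (Radix sort). *A list of $M$ words of length $\ell$ over $\{0,\dots,K\}$ can be sorted and ranked in time $O(\ell(M+K))$.*

*Proof.* Sort stably into $K+1$ buckets on each position, from the last to the first. Then assign ranks by comparing neighbours. □

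## 3 Complexity of desirability ordering

Every WVG is linear, since $w_i\ge w_j$ implies $i\succeq j$. For conjunctions we follow the reduction in [1, Proposition 5.3].

**Proposition 3.1.** *Deciding whether a conjunction of two WVGs is linear is NP-hard.*

*Proof.* Let $a_1,\dots,a_k$ be an instance of PARTITION. We may assume that its sum is even, say $2t$. Consider
$$[2t+1;\,2a_1,\dots,2a_k,1,1,0,0]\ \wedge\ [2t+1;\,2a_1,\dots,2a_k,0,0,1,1],$$
and call the last four players $b,b',c,c'$. Let $a(S)$ be the sum of the $a_i$ over $i\in S\cap\{1,\dots,k\}$. A coalition $S$ wins if $a(S)>t$ and loses if $a(S)<t$. If $a(S)=t$, it wins exactly when it meets both $\{b,b'\}$ and $\{c,c'\}$.

If there is no partition, the game equals the WVG $[t+1;a_1,\dots,a_k,0,0,0,0]$ and is linear. If $P\subseteq\{1,\dots,k\}$ has $a(P)=t$, then $P\cup\{b',c\}$ and $P\cup\{c',b\}$ win, while $P\cup\{b',b\}$ and $P\cup\{c',c\}$ lose. So $b$ and $c$ are incomparable. □

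We now turn to games given by $W^m$. Provan and Ball [11] test regularity in time $O(n^2m)$. Makino [8] reaches $O(nm)$ by encoding the MWCs in a *fully condensed binary tree*, and deduces an $O(n(n+m))$ test for linearity. We start from a classical fact behind algorithms for regular functions: the shortest winning initial segment of a winning coalition is an MWC (see [9] and [2, Chapter 8]).

For $T\in W^m$, let $T^+$ be the word $T$ with its trailing zeros changed to ones. The *interval* of $T$ is
$$I(T)=\{X: T\le X\le T^+\}=\{X: X\cap\{1,\dots,\max T\}=T\}.$$
Every member of $I(T)$ contains $T$ and so wins. Distinct MWCs have disjoint intervals, because two initial segments of the same coalition are nested.

For $1\le j<n$, let $\sigma_jX$ be obtained from $X$ by changing $x_jx_{j+1}$ to $10$ if it is $01$. Otherwise let $\sigma_jX=X$.

**Lemma 3.2.** *A game is regular if and only if, for all $S\in W^m$ and $1\le j<n$, the word $\sigma_jS$ lies in the interval of some MWC.*

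*Proof.* ($\Leftarrow$) Let $X$ be a winning coalition containing $j+1$ but not $j$, and let $S\subseteq X$ be an MWC. Then $\sigma_jX\supseteq\sigma_jS$, which wins. Hence $j\succeq j+1$.

($\Rightarrow$) By regularity, $\sigma_jS$ wins. Take the least $t$ such that $T=\sigma_jS\cap\{1,\dots,t\}$ wins. Then $t=\max T$ and $T\setminus\{t\}$ loses. For any other $i\in T$, replacing $t$ by $i$ turns $T\setminus\{i\}$ into $T\setminus\{t\}$. Since $i\succeq t$, the coalition $T\setminus\{i\}$ loses too. So $T\in W^m$ and $\sigma_jS\in I(T)$. □

The lemma asks us to locate about $nm$ words of length $n$. We can do so without writing them down. The device of naming subwords by small integers goes back to Karp, Miller and Rosenberg [6].

**Proposition 3.3.** *Given $(N,W^m)$, regularity can be tested in time $O(nm)$.*

*Proof.* Let $L$ be the list of the $2m$ words $T$ and $T^+$ for $T\in W^m$. For $X\in L$ and $0\le j\le n$, let $p_j(X)$ be the rank of $x_1\dots x_j$ among the prefixes of length $j$ of the words in $L$. Likewise let $s_j(X)$ be the rank of $x_{j+1}\dots x_n$ among their suffixes of length $n-j$.

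We have $p_0=s_n=0$. We get $p_j$ by ranking the pairs $(p_{j-1}(X),x_j)$, and $s_{j-1}$ by ranking the pairs $(x_j,s_j(X))$. All ranks are below $2m$, so by Lemma 2.4 this takes time $O(nm)$ in total.

Now fix $j$ with $1\le j<n$. Give each $X\in L$ the key
$$\bigl(p_{j-1}(X),\ x_j,\ x_{j+1},\ s_{j+1}(X)\bigr).$$
For $S\in W^m$, the word $\sigma_jS$ agrees with $S$ outside positions $j$ and $j+1$. Give it the key of $S$, with the middle entries changed to $1,0$ if they are $0,1$. These $3m$ keys compare exactly as their words do, and Lemma 2.4 ranks them in time $O(m)$.

For each $T\in W^m$, mark all ranks from that of $T$ to that of $T^+$ inclusive. The intervals are disjoint, so this also takes time $O(m)$. A word $\sigma_jS$ lies in an interval exactly when its rank is marked. Doing this for every $j$ tests the condition of Lemma 3.2 in time $O(nm)$. □

It remains to number the players. Let $d_{k,i}$ be the number of MWCs of size $k$ that contain $i$, and call $d_i=(d_{1,i},\dots,d_{n,i})$ the *profile* of $i$. The comparison of profiles is due to Winder [13] and is also used in [1, Proposition 5.6]. We need only one direction.

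**Lemma 3.4.** *If $i\sim j$, then $d_i=d_j$. If $i\succ j$, then $d_i>d_j$.*

*Proof.* Let $\tau$ exchange $i$ and $j$. If $i\sim j$, then $\tau$ preserves $W$, hence $W^m$, and $d_i=d_j$.

Suppose $i\succ j$. Choose a smallest coalition $X$ such that $X$ wins and $\tau X$ loses, and put $k=|X|$. Since $i\succeq j$, we have $i\in X$. By the choice of $k$, the involution $\tau$ preserves winning and losing on coalitions of size less than $k$. Hence $d_{h,i}=d_{h,j}$ for $h<k$.

Let $S$ be an MWC of size $k$ containing $j$. Then $\tau S$ wins because $i\succeq j$, and its proper subsets lose because those of $S$ do. So $\tau$ injects the MWCs counted by $d_{k,j}$ into those counted by $d_{k,i}$. The proper subsets of $X$ lose because those of $\tau X$ do, so $X$ is counted by $d_{k,i}$. It is not in the image of the injection, as $\tau X$ loses. Thus $d_{k,i}>d_{k,j}$. □

**Algorithm 1** Ordering by profiles

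**Input:** A simple game $(N,W^m)$.

**Output:** The strict desirability ordering if the game is linear, and NO otherwise.

1. Renumber the players so that $d_1\ge d_2\ge\dots\ge d_n$.
2. Test regularity by Proposition 3.3. If the test fails, return NO.
3. Return the players in this order, with $j\sim j+1$ if $d_j=d_{j+1}$ and $j\succ j+1$ otherwise.

Regularity depends on the numbering, so the test has to come after the sort. In [1, Algorithm 1] the two are listed in the opposite order.

**Theorem 3.5.** *Algorithm 1 is correct and runs in time $O(n|W^m|)$.*

*Proof.* After step 1, Lemma 3.4 excludes $j+1\succ j$ for every $j$. So a linear game is now regular and passes step 2. Conversely, a game that passes is regular, hence linear, and Lemma 3.4 shows that the symbols in step 3 are correct.

In the profiles, keep only the coordinates $k$ for which some MWC has size $k$, since the others are zero for all players. There are $\ell\le\min(n,m)$ such coordinates, and the entries are at most $m$. The profiles are computed by scanning $W^m$ in time $O(nm)$, and they are sorted and ranked in time $O(\ell(n+m))=O(nm)$. Permuting the letters of the input words and running step 2 also take time $O(nm)$. Step 3 compares $n-1$ pairs of ranks. □

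**Corollary 3.6.** *For a game given as $(N,W^m)$ or $(N,W)$, linearity can be decided, and the strict desirability ordering of a linear game found, in polynomial time.*

*Proof.* Given $W$, obtain $W^m$ by discarding each member that properly contains another. Then apply Theorem 3.5. □

## 4 Power indices

The extreme cases of voting power can be read off $W^m$. A player is critical in every MWC that contains it. Conversely, if $i$ is critical in $S$, then every MWC inside $S$ contains $i$. So $\eta_i=0$ exactly when $i$ lies in no MWC, and $i$ has Banzhaf index one exactly when $W^m=\{\{i\}\}$.

The hardness proof in [1] rests on the #P-completeness of counting vertex covers [10]. Laakkonen, Meichanetzidis and van de Wetering [7] reach the equivalent problem of monotone #2SAT from #SAT by two successive modular reductions. One step suffices. We take the graph by which Faben [4, Theorem 3.5] reduces the parity of #SAT to the parity of the number of independent sets (see also [3]). We then duplicate its clause vertices so as to work modulo a large power of two, the modulus used in [7, Theorem 3].

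**Proposition 4.1.** *Computing the Banzhaf value of a player in a game $(N,W^m)$ is #P-complete, even if every MWC has at most two members.*

*Proof.* Whether a player is critical in a given coalition can be checked in polynomial time, so the problem is in #P.

Let $F$ be a CNF formula in variables $y_1,\dots,y_r$, with $\#F$ satisfying assignments. Add the clauses $y_i\vee\neg y_i$ for all $i$, which does not change $\#F$. The players are the $2r$ literals, $r+1$ copies of each clause, and one further player $z$. The MWCs are

- the singleton $\{z\}$;
- the pairs $\{y_i,\neg y_i\}$;
- the pairs consisting of a copy of a clause and a literal of that clause.

None of these sets contains another, and they can be listed in polynomial time.

Since $z$ wins alone, $\eta_z$ is the number of losing coalitions. A losing coalition consists of a set $A$ of literals with no complementary pair, together with any set of copies of clauses that have no literal in $A$. If there are $u(A)$ such clauses, then
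$$\eta_z=\sum_A 2^{(r+1)u(A)}.$$
Because of the added clauses, $u(A)=0$ exactly when $A$ is the set of true literals of a satisfying assignment. Hence $\eta_z\equiv\#F\pmod{2^{r+1}}$. As $0\le\#F\le2^r$, the remainder of $\eta_z$ is $\#F$. □

## 5 Conclusion

Table 1 lists the results and the outside facts on which their proofs depend. The linearity test needs no tree representation of the game. Its running time is linear in the size of the incidence matrix of $W^m$. We have not addressed whether it can be made linear in $n+\sum_{S\in W^m}|S|$, which may be much smaller.

Table 1: Results and their ingredients

| Problem | Input | Complexity | Used in [1] | Used here |
|---|---|---|---|---|
| Linearity and strict ordering | $(N,W^m)$ | $O(nm)$ | Makino's algorithm, merge sort | Radix sort |
| Linearity and strict ordering | $(N,W)$ | P | Makino's algorithm, merge sort | Radix sort |
| Linearity | MWVG | NP-hard | PARTITION | PARTITION |
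| Banzhaf values | $(N,W^m)$ | #P-complete | Counting vertex covers | #SAT |
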